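# Cost Growth Thresholds for Exponential Stabilization of Inertial Populations at Bounded Mean Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Fan and Theodorou showed that optimally controlled first-order Langevin agents return to their stationary density when a Schrödinger potential $V$, built from the cost, tends to infinity. We determine how far this design constraint extends to agents with mass. We allow every controller that holds the same density with bounded local mean speed, and we ask for exponential convergence in the same weighted $L^2$ norm. On the line, $V\to\infty$ remains sufficient. In higher dimensions it is insufficient for every positive mass. For smooth potentials with $|x|^a\lesssim V\lesssim |x|^2$ at infinity, we find the critical exponent $a$. It equals $1$ in dimensions three and higher. In the plane it equals $2(1-\tau)/(2-\tau)\in(0,1)$, where $\mathrm B(-\tau)=1-\tau$ and $\mathrm B$ is the universal integral means spectrum of conformal maps. Below the critical exponent we construct costs for which no such controller has any uniform convergence rate. Above it, a randomized feedback with one internal state is exponentially stabilizing.

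## I. Introduction

Swarms of small robots and other large populations of non-interacting agents are often steered by giving every agent the same optimal feedback. The designer chooses a cost and needs the resulting stationary density to attract perturbed populations. For overdamped Langevin agents, Bakshi, Fan and Theodorou [1] reduced this requirement to one explicit constraint: the associated Schrödinger potential $V$ should tend to infinity. Their proof gives exponential decay. They proposed second-order agents as the next case to treat. Multiplicative noise was considered in [2], and feedbacks that maintain a prescribed equilibrium of inertial particles were studied in [3].

We ask how fast $V$ must grow for the designed density to remain exponentially stabilizable when the agents have mass. The feedback may be redesigned freely, provided that the stationary mean speed at each location is bounded by a constant.

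Existing results do not settle this question. Hypocoercivity theorems [4], [5], [6] transfer a spectral gap from first-order to second-order dynamics under conditions on the Hessian of the log-density, which growth bounds on $V$ do not supply. The lower bounds for lifts in [7], [8] give no obstruction to exponential decay when the first-order dynamics has a gap. For finite chains, conductance is known to limit all lifts [9], [10]. Buser's inequality [11] bounds conductance from below in terms of the gap, but it needs a curvature bound and fails for general densities [12]. The densities here are squares of Schrödinger ground states, so they have no local maxima far from the origin. We show that they can nevertheless have bottlenecks there, and we find the exponent that governs the worst case.

Our first contribution is an isoperimetric estimate for positive functions with $\Phi\le\Delta\Phi\le\rho^{-2}\Phi$. The smallest possible ratio $\int_{\partial A}\Phi^2/\int_A\Phi^2$ is $\rho^{1+o(1)}$ in dimensions $d\ge3$ and $\rho^{1-\tau+o(1)}$ in the plane.

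Our main contribution, Theorem IV.2, is the resulting design threshold. In [1] the cost has at most quadratic growth. For smooth $V$ with $c|x|^a\le V\le C|x|^2$ at infinity, the answer for controllers of bounded local mean speed is as follows.

| Dimension | Exponential stabilization always possible | Some $V$ admits no uniform rate |
|---|---|---|
| $d=1$ | whenever $V\to\infty$ | never |
| $d=2$ | $a>a_2$ | $0<a<a_2$ |
| $d\ge3$ | $a\ge1$ | $0<a<1$ |

Here $a_2=2(1-\tau)/(2-\tau)$. We do not decide the planar endpoint $a=a_2$.

Several ideas are borrowed. The bottleneck argument follows [9], and the passage from cuts to flows follows [13]. Iterating a nearly extremal conformal map is the fractal approximation method of Carleson–Jones and Makarov [14], [15]. Boundary-layer integrals of eigenfunctions were studied by Davies [16]. The ratio above, for harmonic functions, is the fourth-order Steklov eigenvalue, whose dependence on dimension is examined in [17].

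Section II formulates the problem and Section III proves the isoperimetric estimates. Section IV derives the design thresholds, using a feedback built in Section V. Section VI concludes.

## II. Control of Inertial Populations

We write $B(x,r)$ for an open ball and $e_1$ for the first coordinate vector. Constants $c,C>0$ may change from line to line and never depend on the small scale $\rho$. Functions in $H^1_0$ are extended by zero.

### A. Control problem

After rescaling time and cost, problem **(P1)** of [1] is to minimize the long-run average of $q(x)+|u|^2/4$ subject to
$$dx=(-\nabla\nu(x)+u)\,dt+\sqrt2\,dW,\qquad x\in\mathbb R^d .$$
We take $q$ and $\nu$ smooth and put $V=q+\frac14|\nabla\nu|^2-\frac12\Delta\nu$. The design constraints of [1] are:

**(A1)** $V(x)\to\infty$ as $|x|\to\infty$.

**(A2)** $V\ge0$.

Let $f>0$ be the normalized ground state of $-\Delta+V$, with eigenvalue $\lambda_0$. The stationary density and the steady state control are
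$$p=f^2,\qquad u^\infty=\nabla\nu+\nabla\log p .$$
Under $u^\infty$, the distance $\|p_t/p-1\|_{L^2(p)}$ decays exponentially. This is the norm used in [1]. We quantify (A1) by exponents $0<a\le b$:

**(A3)** $c|x|^a\le V(x)\le C|x|^b$ for all large $|x|$.

### B. Agents with mass

An agent of mass $m>0$ obeys
$$dx=y\,dt,\qquad m\,dy=(-y-\nabla\nu(x)+u)\,dt+\sqrt2\,dW. \tag{1}$$
A controller may use $x$, $y$, internal states and its own noise.

**Definition II.1.** A controller *holds* $p$ if the closed loop has a stationary version in which $x_0$ has density $p$ and $\mathbb E[\,|y_0|\mid x_0]\le\bar v$ for some constant $\bar v$.

For example, $u^\infty$ holds $p$ for every $m$, with stationary law $p\otimes\mathcal N(0,I/m)$.

Suppose the stationary population is reweighted by $g(x_0)$ at time zero. Its position density at time $t$ is then $(M_tg)p$, where $M_tg(x)=\mathbb E[g(x_0)\mid x_t=x]$. Let $\|M_t\|\le1$ denote the operator norm on the mean-zero functions in $L^2(p)$.

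**Definition II.2.** The density $p$ is *stabilizable* if, for every $m>0$, some controller holds $p$ with $\|M_t\|\le Ce^{-ct}$. It is *trapping* if $\|M_t\|=1$ for every $t$, every $m>0$ and every controller that holds $p$.

In the trapping case, fix a controller and any positive function $r(t)\to0$. By the uniform boundedness principle, some probability density $gp$ with $g\in L^2(p)$ has $\|M_tg-1\|_{L^2(p)}\ne O(r(t))$.

### C. The critical exponents

Let $\mathcal S$ be the class of univalent maps $\varphi$ of the unit disk $\mathbb D$ with $\varphi(0)=0$ and $\varphi'(0)=1$. The universal integral means spectrum is
$$\mathrm B(s)=\sup_{\varphi\in\mathcal S}\ \limsup_{r\uparrow1}\frac{\log\int_{-\pi}^{\pi}|\varphi'(re^{i\vartheta})|^s\,d\vartheta}{\log(1/(1-r))}.$$
It is finite, convex and nonnegative, and $\mathrm B(0)=0$ [18]. Hence $\alpha\mapsto\mathrm B(-\alpha)+\alpha$ is continuous and strictly increasing on $[0,\infty)$. Let $\tau$ be the point where it equals $1$, and define
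$$\theta_2=1-\tau,\qquad \theta_d=1\quad(d\ge3),\qquad a_d=\frac{b\,\theta_d}{1+\theta_d}.$$

The distortion bound $|\varphi'(z)|\ge(1-|z|)/8$ gives $\mathrm B(-\tau)\le\tau$ and $\mathrm B(-1)\le \mathrm B(-\tau)+1-\tau=2\theta_2$. Kayumov [19] proved $\mathrm B(-1)\ge0.127$. Therefore
$$0.0635\le\theta_2\le1/2 .$$

*Remark 1.* The preprint [20] proves the bound $s^2/4$ on $[-2,2]$ for the spectrum of bounded maps, which agrees with $\mathrm B(s)$ for $s\le0$ [15]. This gives $\theta_2\le3-2\sqrt2$, so that $0.11<a_2<0.30$ when $b=2$. Our proofs do not use this bound.

## III. Isoperimetric Approach

In this section $d\ge2$, and Brownian motion has generator $\Delta$.

### A. Self-similar trees

Fix the balls
$$D=B(4e_1,4),\qquad E=\overline B(e_1,1),\qquad Q=\overline B(4e_1,1).$$

**Definition III.1.** A *seed* consists of a continuum $T\subset E$ containing $0$ and finitely many similarities $S_j$, of ratios $r_j$, such that:

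- the balls $S_j(\overline D)$ are disjoint and lie in the interior of $E$;
- $S_j(0)\in T$ and $S_j(D)\cap T=\emptyset$.

Let $v(x)$ be the probability that Brownian motion from $x$ reaches $Q$ before leaving $O=D\setminus(T\cup\bigcup_jS_j(E))$. Put $\omega_j=\min_{S_j(Q)}v$. The seed is an *$\alpha$-seed* if
$$\sum_j\omega_j^2\,r_j^{\,d-2-\alpha}>1. \tag{2}$$

**Lemma III.1.** If $d\ge3$, there is an $\alpha$-seed for every $\alpha>0$.

*Proof.* Let $g(x)=|x-4e_1|^{2-d}-4^{2-d}$. Fix a small ball $B'$ about $e_1$ on which $0<g_0\le g\le1.2g_0$. Let $c_j$ be the points in $\frac12B'$ of a cubic lattice of spacing $\ell=(\Lambda r^{d-2})^{1/d}$, and put $S_j(x)=c_j+r(x-e_1)$. For fixed $\Lambda$ and small $r$, the balls $S_j(\overline D)$ are disjoint and lie in $B'$. Let $T$ be a finite union of segments in $E$ that joins $0$ to every $S_j(0)$ and avoids the open balls $S_j(D)$.

Segments are polar when $d\ge3$, so the maximum principle gives
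$$v(x)\ge g(x)-1.2g_0\sum_i\big(r/|x-c_i|\big)^{d-2}\qquad\text{on }O\setminus Q.$$
On $S_j(Q)$, the term $i=j$ is at most $1/2$. The other terms sum to at most $Cr^{d-2}\ell^{-d}=C/\Lambda$, which is below $1/4$ for a large fixed $\Lambda$. Thus $\omega_j\ge g_0/10$. There are at least $cr^{2-d}$ indices, so the sum in (2) is at least $cr^{-\alpha}$. Take $r$ small. ∎

For the plane, define
$$J(\alpha)=\sup_{\varphi\in\mathcal S,\ 0<r<1}(1-r)^{1-\alpha}\int_{-\pi}^{\pi}|\varphi'(re^{i\vartheta})|^{-\alpha}\,d\vartheta .$$

**Lemma III.2.** If $d=2$, $\alpha>0$ and $J(\alpha)=\infty$, there is an $\alpha$-seed. In particular, there is one for every $\alpha\in(\tau,1)$.

*Proof.* Choose $\varphi$ and $r$ for which the expression defining $J$ is very large. By the distortion theorem, $\omega=1-r$ is then small. After a rotation, the arc $|\vartheta|\le\pi/4$ carries at least a quarter of the integral.

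Put $\kappa=1/100$ and $F=1+\kappa/\varphi$. The growth theorem and the maximum principle give $|1/\varphi-1/z|\le5$, so
$$|F(z)-1-\kappa/z|\le1/20. \tag{3}$$
Let $T_0$ be the complement of $F(\{|z|<r\})$ in the Riemann sphere. It is a closed Jordan domain inside $B(1,0.1)$. Set
$$T=T_0\cup F([-r,-2\kappa])\cup[F(-2\kappa),0]\subset E.$$

Let $z_j=re^{ij\omega}$ for $|j\omega|\le\pi/4$. By Koebe's theorem there is a small absolute $\varepsilon$ such that, on $B(z_j,10\varepsilon\omega)$, the map $F$ multiplies distances by $|F'(z_j)|$ to within one percent. Put
$$y_j=F\big((r-\varepsilon\omega)e^{ij\omega}\big),\qquad \delta_j=\operatorname{dist}(y_j,T_0).$$
Let $S_j$ map $D$ onto $B(y_j,\delta_j)$ and map $0$ to a point of $T_0$ nearest to $y_j$. Then $F^{-1}(S_j\overline D)\subset B(z_j,3\varepsilon\omega)$. So the balls $S_j(\overline D)$ are disjoint, lie in $B(1,0.1)$, and miss the last two parts of $T$. This is a seed. Since $|F'|=\kappa|\varphi'|/|\varphi|^2$, its ratios satisfy $r_j\le\omega|\varphi'(z_j)|$.

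Every point of $S_j(E)$ is within $\delta_j/2$ of $S_j(0)$. Its preimage under $F$ therefore has modulus at least $r'=r-0.6\varepsilon\omega$. Together with (3), this shows that $F$ maps
$$\Sigma=\{\operatorname{Re}z>0,\ 2\kappa/3<|z|<r'\}$$
into $O\setminus Q$. Thus $v\circ F$ is harmonic on $\Sigma$.

Since $B(4,2.9)\subset O$ and $|F(\kappa)-2|\le1/20$, we have $v(F(\kappa))\ge c$. Harnack's inequality gives $v\circ F\ge c$ at the points $(r'-\frac14)e^{ij\omega}$. Applying it in the disks of radius $\frac14$ about these points gives $v(y_j)\ge c\omega$. Applying it in $S_j(B(4,2))$ gives $\omega_j\ge c\omega$. All these constants are absolute. By Koebe's theorem again,
$$\sum_j\omega_j^2r_j^{-\alpha}\ge c\,\omega^{2-\alpha}\sum_j|\varphi'(z_j)|^{-\alpha}\ge c_\alpha\,\omega^{1-\alpha}\int_{-\pi/4}^{\pi/4}|\varphi'(re^{i\vartheta})|^{-\alpha}d\vartheta>1 .$$
The last assertion follows because $\mathrm B(-\alpha)>1-\alpha$ for $\alpha>\tau$. ∎

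We now iterate a seed.

**Lemma III.3.** An $\alpha$-seed yields a smaller ball $D'$ concentric with $D$, and a continuum $K\subset B(0,3)$ containing $0$, such that $\Omega=D'\setminus K$ contains $Q$. With $N_s$ the open $s$-neighborhood of $K$, the following hold for small $\rho$.

(a) Every superharmonic $h\ge0$ on $\Omega$ satisfies $\int_{\Omega\cap N_{5\rho}}h^2\ge c\rho^{2+\alpha}(\min_Qh)^2$.

(b) Every $\psi\in H^1_0(\Omega)$ satisfies $\int_{\{\operatorname{dist}(x,\Omega^c)<10\rho\}}\psi^2\le C\rho^2\int|\nabla\psi|^2$.

(c) Every solution $\Psi\ge0$ of $\Delta\Psi=\Psi$ on $N_{6\rho}$ satisfies $\Psi\ge\rho^C\Psi(0)$ on $N_{5\rho}$.

*Proof.* Write $X^\varepsilon$ for the closed $\varepsilon$-neighborhood of a set $X$. Let $r_*=\min r_j$ and $D'=B(4e_1,4-\varepsilon/r_*)$. As $\varepsilon\downarrow0$, the sets
$$O_\varepsilon=D'\setminus\Big(T^\varepsilon\cup\bigcup_jS_j(E^\varepsilon)\Big)$$
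increase to $O$. The corresponding hitting probabilities increase to $v$, uniformly on each $S_j(Q)$ by Dini's theorem. Fix $\varepsilon$ so small that $S_j(\overline D)\subset D'$, that $O_\varepsilon$ contains $Q$ and every $S_j(Q)$, and that (2) holds with $\omega_j$ computed in $O_\varepsilon$. We use these values of $\omega_j$ from now on.

For a word $w=j_1\cdots j_n$, possibly empty, let $S_w=S_{j_1}\circ\cdots\circ S_{j_n}$. Let $r_w$ and $\omega_w$ be the corresponding products. Define
$$K=\overline{\bigcup_wS_w(T^\varepsilon)} .$$
Then $K$ is connected, $K\subset E^\varepsilon$, and $K=T^\varepsilon\cup\bigcup_jS_j(K)$. In particular $O_\varepsilon\subset\Omega$. Points of $S_j(D')$ are farther than $\varepsilon$ from $T$ and from every $S_i(E)$ with $i\ne j$. Hence $S_j(\Omega)\subset\Omega$.

Let $\mathcal W$ be the set of words at which $r_w$ first drops below $\rho$. For these words $r_*\rho\le r_w<\rho$, and (2) gives $\sum_{w\in\mathcal W}\omega_w^2r_w^{d-2-\alpha}\ge1$.

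(a) Optional stopping gives $\min_{S_j(Q)}h\ge\omega_j\min_Qh$. Applying this to each $h\circ S_w$ shows that $h\ge\omega_w\min_Qh$ on $S_w(Q)$. For $w\in\mathcal W$, these balls are disjoint and lie in $\Omega\cap N_{5\rho}$. Finally, $\sum_{\mathcal W}\omega_w^2r_w^d\ge c\rho^{2+\alpha}$.

(b) Each $x\in K$ falls under one of two cases:

1. $x\in S_w(T^\varepsilon)$ with $r_w\ge\rho$;
2. $x\in S_w(K)$ with $w\in\mathcal W$.

In both cases $B(x,4\rho)$ contains a ball of radius $c\rho$ inside $\Omega^c$. The same is true for $x\notin D'$. Apply Poincaré's inequality on a cover of the boundary layer by balls of radius $C\rho$ with bounded overlap.

(c) Since $S_w(T^\varepsilon)\subset K$, Harnack's inequality gives $\Psi\ge c\Psi(S_w(0))$ on $S_w(T)$. This set contains every $S_{wj}(0)$. The words in cases 1 and 2 have length $O(\log(1/\rho))$, so for them $\Psi\ge\rho^C\Psi(0)$ on $S_w(T)$.

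It remains to reach the points within $5\rho$ of $x$. In case 1, use a ball of radius $\varepsilon r_w+6\rho$ centered on $S_w(T)$, which loses another power of $\rho$. In case 2, the set $S_w(K)$ is connected and has diameter at most $3\rho$, so only a constant is lost. ∎

### B. Solutions with a bottleneck

**Theorem III.4.** Let $1-\theta_d<\alpha<1$. There are $\mu>0$ and a ball $B_1$ centered at $0$ with the following property. For every small $\rho$, there are a smooth $\Phi>0$ equal to $e^{-\mu x_1}$ outside $B_1$, and a nonzero Lipschitz function $\chi\ge0$ supported in $B_1$, such that
$$\frac{\mu^2}2\Phi\le\Delta\Phi\le C\rho^{-2}\log^4(1/\rho)\,\Phi,\qquad \int|\nabla\chi|\Phi^2\le C\rho^{1-\alpha}\int\chi\Phi^2 .$$

*Proof.* Lemmas III.1 and III.2 supply an $\alpha$-seed. Take $K$ and $\Omega$ from Lemma III.3, and write $\delta=\operatorname{dist}(\cdot,\Omega^c)$ and $\mathcal L=\Delta-\mu^2/2$. We use the following standard fact: if $\psi\in H^1_0(U)$ solves $(1-\Delta)\psi=g\ge0$ in $U$, then $(1-\Delta)\psi\le g1_U$ in distributions on $\mathbb R^d$.

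*Step 1: a background with a hole.* Let $\Gamma=|x|^{2-d}$, or $\Gamma=\log(1/|x|)$ if $d=2$. Let $\zeta\ge0$ be a smooth cutoff in the unit ball, equal to $1$ near $0$. Put
$$\psi_0(x)=\big(e^{-\mu x_1}-\varepsilon_0(\zeta\Gamma)(\mu x)\big)_+ .$$
The function $\Delta(\zeta\Gamma)$ is bounded on $\mathbb R^d\setminus\{0\}$ and has bounded support. So, for a small fixed $\varepsilon_0$, Kato's inequality gives
$$\mathcal L\psi_0\ge\tfrac14\mu^2e^{-\mu x_1}1_{\{\psi_0>0\}} .$$
Fix $\mu\le1/10$ so small that $\psi_0=0$ on $B(0,10)$.

*Step 2: a function on the tree.* Let $U=B(0,3/\mu)\cap\{\delta<6\rho\}$, and let $B_2$ be the unit ball centered at $2e_1/\mu$. Let $\Psi\in H^1_0(U)$ solve $(1-\Delta)\Psi=1_{B_2}$. Then $0\le\Psi\le1$. Also $\Psi(0)\ge c$, because $U$ contains the fixed connected open set $B(0,3/\mu)\setminus\overline{D'}$. By Lemma III.3(c),
$$\mathcal L\Psi\ge\tfrac12\rho^C1_{N_{5\rho}}-1_{B_2}.$$

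*Step 3: a function in the hole.* Let $h$ be the first Dirichlet eigenfunction of the component of $\Omega$ containing $Q$, with $\sup h=1$ and eigenvalue $\lambda$. Put $h_\rho=h1_{N_{5\rho}}$. By Lemma III.3(a),
$$I:=\int h_\rho^2\ge c\rho^{2+\alpha}.$$
Let $\psi\in H^1_0(\Omega)$ solve $(1-\Delta)\psi=h_\rho$. Then $0\le\psi\le1$ and $\mathcal L\psi\ge-1_{N_{5\rho}}$.

Lemma III.3(b) gives $\|\nabla\psi\|_2^2\le\int h_\rho\psi\le C\rho\sqrt I\,\|\nabla\psi\|_2$. Testing the equation with $h$ gives $\int\psi h=I/(1+\lambda)$. Therefore
$$\|\nabla\psi\|_2\le C\rho\sqrt I,\qquad \int_{\{\delta<10\rho\}}\psi^2\le C\rho^4I,\qquad \|\psi\|_2\ge cI. \tag{4}$$

*Step 4: smoothing.* For a small fixed $c_1$ and a large fixed $n$, the function $\Theta=\psi_0+c_1\Psi+\rho^n\psi$ satisfies $\mathcal L\Theta\ge0$. Let $k$ be the probability density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball, and let $k_\rho=\rho^{-d}k(\cdot/\rho)$. Set
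$$\Phi=\Theta*k_\rho+\rho^{n+4}e^{-\mu x_1}.$$
Then $\mathcal L\Phi\ge0$. Outside $B_1=B(0,4/\mu)$, the function $\Phi$ is a constant multiple of $e^{-\mu x_1}$. We divide by that constant at the end.

Since $|\Delta k|\le C(1-|x|^2)^{-4}k$, we have $|\Delta k|\le C\ell^4k+Ce^{-\ell/2}$ for every $\ell\ge1$. Take $\ell=2(n+4)\log(1/\rho)$. As $\Theta$ is uniformly bounded near $B_1$, this proves the upper bound on $\Delta\Phi$.

*Step 5: the cut.* Let $\chi=\min\{1,(\delta/\rho-8)_+\}$. On its support, $\psi_0*k_\rho=\Psi*k_\rho=0$. Moreover $\|\psi*k_\rho-\psi\|_2\le\rho\|\nabla\psi\|_2$. Hence, on that support, $\rho^{-n}\Phi$ differs from $\psi$ in $L^2$ by at most $C\rho^2\sqrt I$, which is $o(I)$. By (4),
$$\int|\nabla\chi|\Phi^2\le C\rho^{2n+3}I,\qquad \int\chi\Phi^2\ge c\rho^{2n}I^2 .$$
The ratio is at most $C\rho^3/I\le C\rho^{1-\alpha}$. ∎

### C. The matching lower bound

**Lemma III.5.** Let $0<\beta<\tau$. For a bounded simply connected planar domain $A$, let $G_x$ be its Green function with pole $x$, and let $\delta=\operatorname{dist}(\cdot,\partial A)$. Then
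$$\int_AG_x^2\,\delta^{-2-\beta}\le C_\beta\,\delta(x)^{-\beta}.$$

*Proof.* Let $\varphi:\mathbb D\to A$ be conformal with $\varphi(0)=x$. Koebe's theorem gives
$$\int_AG_x^2\,\delta^{-2-\beta}\le C\int_{\mathbb D}\big((1-|z|)|\varphi'(z)|\big)^{-\beta}\frac{\log^2|z|}{(1-|z|)^2}. \tag{5}$$
For each individual domain this is finite, since $\mathrm B(-\beta)<1-\beta$. We must make the bound uniform.

Suppose a $\beta$-seed existed. The set $\Omega$ of Lemma III.3 has connected unbounded complement, so its component $A$ containing $Q$ is simply connected. Part (a) of that lemma, applied to $G_{4e_1}$ extended by zero, gives
$$\int_{A\cap\{\delta<5\rho\}}G_{4e_1}^2\,\delta^{-2-\beta}\ge c$$
for all small $\rho$. This contradicts finiteness. Hence Lemma III.2 shows that $J(\beta)<\infty$ for every $\beta\in(0,\tau)$.

Choose $\beta<\beta'<\tau$. By Hölder's inequality and $J(\beta')<\infty$,
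$$\int_{-\pi}^\pi\big((1-r)|\varphi'(re^{i\vartheta})|\big)^{-\beta}d\vartheta\le C|\varphi'(0)|^{-\beta}(1-r)^{-\beta/\beta'} .$$
Insert this in (5) and use $|\varphi'(0)|\ge\delta(x)$. ∎

**Theorem III.6.** Let $0<\rho\le1$ and let $A\subset\mathbb R^d$ be a bounded smooth open set. Suppose that a smooth $\Phi>0$ satisfies $\Phi\le\Delta\Phi\le\rho^{-2}\Phi$ on the $10$-neighborhood of the convex hull of $A$. Then
$$\int_{\partial A}\Phi^2\ge c_{d,\theta}\,\rho^{\theta}\int_A\Phi^2 .$$
This holds for $\theta=1$ in every dimension, and for every $\theta\in(\theta_2,1)$ when $d=2$.

*Proof.* Harnack's inequality and interior estimates at scale $\rho$ give $|\nabla\Phi|\le C\Phi/\rho$ on the $9$-neighborhood. The case $\theta=1$ follows from
$$\int_A\Phi^2\le\int_A\nabla\cdot(\Phi\nabla\Phi)\le C\rho^{-1}\int_{\partial A}\Phi^2 .$$

Now let $d=2$, put $\alpha=1-\theta$, and fix $\beta\in(\alpha,\tau)$. Filling the outermost boundary curves enlarges $A$ and shrinks its boundary, so we may assume that $A$ is a Jordan domain. If $\operatorname{diam}A\le\rho$, then $\Phi$ is comparable to a constant on $A$ and the area is at most $\rho|\partial A|$, which suffices.

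Otherwise, let $Z_i$ be the squares of a grid of side $\rho$ that meet $\partial A$, and put $\Phi_i=\sup_{Z_i}\Phi$. Each tripled square $3Z_i$ contains boundary of length at least $c\rho$. Hence
$$\rho\sum_i\Phi_i^2\le C\int_{\partial A}\Phi^2. \tag{6}$$

Let $\omega_x$ be harmonic measure in $A$ seen from $x$, and let $\delta=\operatorname{dist}(\cdot,\partial A)$. For a measure $\omega$ on $\partial A$, write $\|\omega\|^2=\sum_i\omega(Z_i)^2$. If $\delta(x)>10\rho$, Green's formula with a bump function gives $\omega_x(Z_i)\le C\rho^{-2}\int_{3Z_i\cap A}G_x$. By Cauchy–Schwarz and Lemma III.5,
$$\|\omega_x\|^2\le C\rho^{-2}\int_{A\cap\{\delta<5\rho\}}G_x^2\le C\big(\rho/\delta(x)\big)^\beta. \tag{7}$$
The final bound is trivial if $\delta(x)\le10\rho$.

For $s\ge\rho$, let $\omega_x^s$ be the part of $\omega_x$ outside $B(x,s)$. We claim that
$$\|\omega_x^s\|\le C(\rho/s)^{\alpha/2}. \tag{8}$$
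Put $\Lambda=(s/\rho)^{1-\alpha/\beta}$, and stop Brownian motion if it reaches $\{\delta\ge s/\Lambda\}$ before leaving $A$. By the strong Markov property, Minkowski's inequality and (7), the stopped paths contribute at most $C(\Lambda\rho/s)^{\beta/2}=C(\rho/s)^{\alpha/2}$.

The complement of $A$ is connected and unbounded. By Beurling's projection theorem, a path starting where $\delta<s/\Lambda$ therefore leaves $A$ before moving a distance $2s/\Lambda$ with probability at least $c$. So the unstopped paths that exit outside $B(x,s)$ have probability at most $Ce^{-c\Lambda}\le C(\rho/s)^{\alpha/2}$. This proves (8).

Let $\sigma$ be the exit time from $A$ and $X_\sigma$ the exit point. Since $\Delta\Phi\ge\Phi$,
$$\Phi(x)\le\mathbb E_x\big[e^{-\sigma}\Phi(X_\sigma)\big].$$
Split this expectation according to $2s\le|X_\sigma-x|<4s$, for $s=\rho,2\rho,4\rho,\dots$. Leaving $B(x,s)$ incurs an expected discount of at most $Ce^{-s/2}$. Applying (8) from the exit point of that ball bounds the piece with index $s$ by
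$$Ce^{-s/2}(\rho/s)^{\alpha/2}\Big(\sum_{i:\ \operatorname{dist}(x,Z_i)\le4s}\Phi_i^2\Big)^{1/2}.$$
The remaining piece, where $|X_\sigma-x|<2\rho$, obeys this bound with $s=\rho$. Taking $L^2(dx)$ norms and summing,
$$\|\Phi\|_{L^2(A)}\le C\rho^{\alpha/2}\Big(\sum_ss^{1-\alpha/2}e^{-s/2}\Big)\Big(\sum_i\Phi_i^2\Big)^{1/2}.$$
The dyadic sum over $s$ is bounded, and (6) finishes the proof. ∎

### D. Interpretation

The following picture is not used in the proofs. Agents in $\Omega$ escape through the tree $K$. A first-order agent finds the tree at a rate governed by capacity, because its path is rough. An agent of finite speed crosses a surface at a rate governed by weighted area. For $d\ge3$, a tree can have very small area and much larger capacity. In the plane, a connected tree has length at least its diameter. The remaining way to make a bottleneck is to concentrate harmonic measure, and $\tau$ measures how far this is possible.

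## IV. Control Design

### A. An obstruction for all controllers

Consider the following condition on a smooth positive probability density $p$.

**(A4)** For some ball and some $h_0>0$, we have $\int|\nabla\chi|\,p\ge h_0\int|\chi|\,p$ for every Lipschitz $\chi$ with compact support outside that ball.

**Lemma IV.1.** If (A4) fails, then $p$ is trapping.

*Proof.* For each $n$ there is $\chi_0\ge0$, supported outside $B(0,n)$, with $\int|\nabla\chi_0|p<n^{-1}\int\chi_0p$. Consider its slices $\min\{1,(\chi_0/\varepsilon-k)_+\}$ for $k=0,1,\dots$. Their gradient norms sum to $|\nabla\chi_0|/\varepsilon$, and their squares sum to at least $(\chi_0/\varepsilon-1)_+$. So, for small $\varepsilon$, some slice $\chi$ satisfies
$$0\le\chi\le1,\qquad \int|\nabla\chi|p<n^{-1}\int\chi^2p .$$

For any controller that holds $p$, stationarity gives $\mathbb E|\chi(x_t)-\chi(x_0)|\le\bar vt\int|\nabla\chi|p$. By Cauchy–Schwarz,
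$$\operatorname{Cov}\big(\chi(x_0),\chi(x_t)\big)\ge\Big(1-\frac{\bar vt}n-\int_{|x|\ge n}p\Big)\int\chi^2p .$$
The variance of $\chi(x_0)$ is at most $\int\chi^2p$. Letting $n\to\infty$ gives $\|M_t\|=1$. ∎

Conversely, Theorem V.1 below shows that (A4) implies stabilizability.

### B. Stability thresholds

**Theorem IV.2.** Let $V$ be smooth, and let $p$ be the squared normalized ground state of $-\Delta+V$.

(i) The density $p$ is stabilizable in each of these cases:

- $d=1$ and (A1) holds;
- $d=2$ and (A3) holds with $a>a_2=b(1-\tau)/(2-\tau)$;
- $d\ge3$ and (A3) holds with $a\ge a_d=b/2$.

(ii) If $d\ge2$ and $0<a<a_d$, there is a smooth $V$ satisfying (A1), (A2) and (A3) for which $p$ is trapping.

*Proof.* (i) By Theorem V.1 it suffices to verify (A4).

Let $d=1$. For large $x$ we have $f''\ge f$, so $(f+f')'\ge f+f'$. If $f+f'$ were positive at such a point, $f$ would grow exponentially. Hence $p'\le-2p$ near $+\infty$, and similarly $p'\ge2p$ near $-\infty$. Integration by parts gives (A4).

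Let $d\ge2$. Choose $\theta$ allowed in Theorem III.6 with $a\ge\theta(b-a)$. For large $R=|x_0|$, we have $cR^af\le\Delta f\le CR^bf$ on $B(x_0,R/2)$. Take $(cR^a)^{-1/2}$ as the unit of length and apply Theorem III.6 with $\rho\asymp R^{(a-b)/2}$. By the coarea formula and approximation,
$$\int|\nabla\chi|\,p\ge cR^{(a-\theta(b-a))/2}\int|\chi|\,p\ge c\int|\chi|\,p$$
for $\chi$ supported in $B(x_0,R/4)$. Now use a partition of unity $\zeta_k$, subordinate to such balls, with $\sum_k|\nabla\zeta_k|\le C/|x|$. The resulting error is absorbed outside a large ball, and (A4) follows.

(ii) Since $a<\theta_d(b-a)$, we can choose $\alpha\in(1-\theta_d,1)$ and $\beta>0$ with
$$\frac a{1-\alpha}<2\beta<b-a .$$
Take $\mu$ and $B_1$ from Theorem III.4. Start from
$$f_0(x)=\exp\Big(-\frac{(1+|x|^2)^{(2+a)/4}}{1+a/2}\Big),$$
for which $\Delta f_0/f_0\sim|x|^a$. Let $R_n=2^n$ and $\ell_n=\mu R_n^{-a/2}$, and write $x=R_ne_1+\ell_n\xi$. By Taylor's formula,
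$$f_0(x)/f_0(R_ne_1)\to e^{-\mu\xi_1}\quad\text{in }C^2_{\rm loc}\text{ as a function of }\xi. \tag{9}$$

Let $\Phi_n,\chi_n$ be given by Theorem III.4 with $\rho=R_n^{-\beta}$. Let $0\le\zeta\le1$ be a smooth cutoff in $2B_1$, equal to $1$ on $B_1$. For all large $n$, define
$$f(x)=\zeta(\xi)f_0(R_ne_1)\Phi_n(\xi)+(1-\zeta(\xi))f_0(x)\qquad(\xi\in2B_1),$$
and put $f=f_0$ elsewhere. Theorem III.4 on $B_1$, and (9) on $2B_1\setminus B_1$, give
$$cR_n^a\le\Delta f/f\le CR_n^{a+2\beta}\log^4R_n\le CR_n^b .$$

On each modified ball $f$ is subharmonic, so it is bounded by the boundary maximum of $f_0$. Thus $f\in L^2$, and we normalize it. Set $V=\Delta f/f+\lambda_0$, with $\lambda_0$ so large that $V\ge0$. Then (A1)–(A3) hold. The positive $L^2$ eigenfunction $f$ is the ground state.

Finally, viewing $\chi_n$ as a function of $x$,
$$\frac{\int|\nabla\chi_n|\,p}{\int\chi_n\,p}\le CR_n^{\,a/2-\beta(1-\alpha)}\to0 .$$
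So (A4) fails, and Lemma IV.1 applies. ∎

*Remark 2.* For $b=2$, the examples fit the framework of [1] in two ways.

- Take $\nu=0$ and $q=V$. This is a nonnegative cost of at most quadratic growth. Its optimal feedback is exponentially stabilizing for first-order agents and has $\|M_t\|=1$ for every $m>0$.
- Take $\nu=-\log p$ and $q=\lambda_0$. Then $u=0$ is optimal for the second-order problem as well, and it holds $p$. Thus (A1) and (A2) do not guarantee an exponential rate even if the control is reoptimized for (1).

## V. Control Algorithm

We now add a steering term to $u^\infty$. It preserves the equilibrium and transports the velocity along a flow dual to (A4).

**Theorem V.1.** Let $p$ be a smooth positive probability density satisfying (A4). For every $m>0$, a smooth feedback with one noisy internal state $z$ has stationary law $p\otimes\mathcal N(0,I/m)\otimes\mathcal N(0,1)$ and converges to it exponentially in $L^2$. In particular, $p$ is stabilizable.

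*Proof. Step 1: the flow.* By (A4) and the Hahn–Banach theorem, there is a field $Y_0$ with $|Y_0|\le1$ and $\nabla\cdot(pY_0)=h_0p$ outside a ball. Take a smooth dyadic partition of unity $\zeta_j$ and mollifiers $k_j$, and define
$$4pY=\sum_j(\zeta_jpY_0)*k_j .$$
Far from the origin, the divergence of this sum is at least $\sum_j(h_0\zeta_jp-|\nabla\zeta_j|p)*k_j$. For sufficiently narrow mollifiers, $Y$ is smooth, $|Y|\le\frac12$, and
$$\mathcal D:=p^{-1}\nabla\cdot(pY)\ge h_0/8\quad\text{outside a ball }B_0 .$$
Put $e=(Y,\sqrt{1-|Y|^2})$, a smooth unit field with values in $\mathbb R^{d+1}$.

*Step 2: the feedback.* Use the time $t/\sqrt m$. Write $\gamma=m^{-1/2}$, $\eta'=\sqrt m\,y$ and $\eta=(\eta',z)$. With $\dot e=(\eta'\cdot\nabla)e$, define
$$\Xi=(\eta\cdot e)\dot e-(\eta\cdot\dot e)e+(\nabla\cdot Y)e-(Y\cdot\nabla)e .$$
The controller is
$$u=u^\infty+(\Xi_1,\dots,\Xi_d),\qquad dz=(\Xi_{d+1}-\gamma z)\,dt+\sqrt{2\gamma}\,dW',$$
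where $W'$ is an independent Wiener process. The closed-loop generator is
$$L=\mathcal X+\gamma(\Delta_\eta-\eta\cdot\nabla_\eta),\qquad \mathcal X=\eta'\cdot\nabla_x+\nabla\log p\cdot\nabla_{\eta'}+\Xi\cdot\nabla_\eta .$$

Using $|e|=1$, direct differentiation gives
$$\nabla_\eta\cdot\Xi=\eta\cdot\Xi=\eta\cdot\big[(\nabla\cdot Y)e-(Y\cdot\nabla)e\big],\qquad \mathcal X(\eta\cdot e)=\mathcal D. \tag{10}$$
The first identity makes $\mathcal X$ antisymmetric in $L^2(\pi)$, where $\pi=p\otimes\mathcal N(0,I_{d+1})$. Norms below refer to this space.

*Step 3: the semigroup.* We follow the cutoff argument of [4, Ch. 5]. The operator $L$ is dissipative on $C_c^\infty$. Let a real $g\in L^2(\pi)$ be orthogonal to $(1-L)C_c^\infty$. By Hörmander's theorem, $g$ is smooth. For a product $\zeta$ of radial cutoffs at scales $R$ in $x$ and $R'$ in $\eta$,
$$\|\zeta g\|^2+\gamma\|\nabla_\eta(\zeta g)\|^2=\int g^2\big(\gamma|\nabla_\eta\zeta|^2+\zeta\mathcal X\zeta\big)\,d\pi .$$
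By (10), $|\mathcal X\zeta|\le C|\eta|/R+C_R/R'$. We also have the Gaussian bound $\||\eta|\zeta g\|\le C(\|\zeta g\|+\|\nabla_\eta(\zeta g)\|)$. Letting $R'\to\infty$ and then $R\to\infty$ gives $g=0$.

Thus the closure of $L$ generates a contraction semigroup $P_t$. The diffusion, killed at a possible explosion, has $\pi$ as a subinvariant measure and a generator extending $L$. Its semigroup is therefore $P_t$. Since $L\zeta\to0$ in the same limit, $P_t1=1$. So the diffusion started from $\pi$ does not explode and is stationary.

*Step 4: no escape to infinity.* By the Gearhart–Prüss theorem [21], a contraction semigroup on a Hilbert space decays exponentially if its generator satisfies $\|(L-i\xi)g\|\ge c\|g\|$ for all real $\xi$. Suppose this fails on the mean-zero subspace. Then there are $g_n\in C_c^\infty$ and $\xi_n\in\mathbb R$ with
$$\|g_n\|=1,\qquad \int g_n\,d\pi\to0,\qquad (L-i\xi_n)g_n\to0. \tag{11}$$
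Pairing with $g_n$ and taking real parts gives $\|\nabla_\eta g_n\|\to0$. Let $\bar g_n(x)$ be the Gaussian average of $g_n$ over $\eta$. The Gaussian Poincaré inequality gives $\|g_n-\bar g_n\|\to0$.

Now pair (11) with $\tanh(\eta\cdot e)\,g_n$ and take real parts. By (10),
$$\int|g_n|^2\,\mathcal D\,\operatorname{sech}^2(\eta\cdot e)\,d\pi\to0 .$$
For each $x$, the variable $\eta\cdot e(x)$ is standard normal. Hence $\int|g_n|^2\operatorname{sech}^2(\eta\cdot e)\,d\pi$ has a positive limit. Since $\mathcal D\ge h_0/8$ outside $B_0$ and $\mathcal D$ is bounded on $B_0$, we conclude that
$$\liminf_n\int_{B_0}|\bar g_n|^2p>0. \tag{12}$$

*Step 5: local compactness.* Average (11) over $\eta$ against $1$ and against $\eta'$, moving all $\eta$-derivatives onto the Gaussian weight. With $o(1)$ denoting terms that tend to zero in $L^2_{\rm loc}(\mathbb R^d)$, we obtain
$$\xi_n\bar g_n=\nabla\cdot o(1)+o(1),\qquad \nabla\bar g_n=\nabla\cdot o(1)+(1+|\xi_n|)\,o(1). \tag{13}$$
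Let $\zeta(x)$ be a smooth cutoff equal to $1$ on $B_0$. By (13), the Fourier transform satisfies
$$\big|\widehat{\zeta\bar g_n}(k)\big|\le\varepsilon_n(k)+\frac{b_n(k)}{1+|\xi_n|+|k|},$$
where $\varepsilon_n\to0$ in $L^2$ and $b_n$ is bounded in $L^2$.

If $|\xi_n|\to\infty$ along a subsequence, then $\zeta\bar g_n\to0$ along it. Otherwise $\xi_n$ is bounded, and the Fourier bound makes $\zeta\bar g_n$ precompact in $L^2$. By (13), every weak limit of $\bar g_n$ in $L^2(p)$ is then constant, and by (11) that constant is zero. So again $\zeta\bar g_n\to0$. Both cases contradict (12). ∎

## VI. Conclusions

For controllers of bounded local mean speed, the constraint $V\to\infty$ guarantees exponential stabilizability of inertial agents only on the line. Among potentials of at most quadratic growth, the critical lower growth is linear in dimensions three and higher. In the plane it is a fractional power determined by the universal integral means spectrum.

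The examples exclude uniform rates in the norm of [1]. They do not exclude convergence without a rate, or rates in weaker norms. Two questions remain open here: whether the planar endpoint $a=a_2$ suffices, and what growth of $V$ makes the unmodified feedback $u^\infty$ exponentially stabilizing at positive mass.

## References

[1] K. Bakshi, D. D. Fan and E. A. Theodorou, "Schrödinger approach to optimal control of large-size populations," arXiv:1810.06064.

[2] K. Bakshi, E. A. Theodorou and P. Grover, "Stabilizing optimal density control of nonlinear agents with multiplicative noise," arXiv:2003.13739.

[3] Y. Chen, T. Georgiou and M. Pavon, "Fast cooling for a system of stochastic oscillators," arXiv:1411.1323.

[4] B. Helffer and F. Nier, *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*, Lecture Notes in Math. 1862, Springer, 2005.

[5] J. Dolbeault, C. Mouhot and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.* 367, 2015.

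[6] Y. Cao, J. Lu and L. Wang, "On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics," *Arch. Ration. Mech. Anal.* 247, 2023.

[7] A. Eberle and F. Lörler, "Non-reversible lifts of reversible diffusion processes and relaxation times," arXiv:2402.05041.

[8] M. Gao, G. O. Roberts and A. Q. Wang, "Limitations of nonreversible lifts for subgeometric diffusions," arXiv:2611.18548.

[9] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing," *Proc. STOC*, 1999.

[10] S. Apers, F. Ticozzi and A. Sarlette, "Lifting Markov chains to mix faster: limits and opportunities," arXiv:1705.08253.

[11] P. Buser, "A note on the isoperimetric constant," *Ann. Sci. École Norm. Sup.* 15, 1982.

[12] T. Chu, G. L. Miller, N. J. Walkington and A. L. Wang, "Weighted Cheeger and Buser inequalities, with applications to clustering and cutting probability densities," arXiv:2004.09589.

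[13] G. Strang, "Maximal flow through a domain," *Math. Programming* 26, 1983.

[14] L. Carleson and P. W. Jones, "On coefficient problems for univalent functions and conformal dimension," *Duke Math. J.* 66, 1992.

[15] N. G. Makarov, "Fine structure of harmonic measure," *St. Petersburg Math. J.* 10, 1999.

[16] E. B. Davies, "Sharp boundary estimates for elliptic operators," *Math. Proc. Cambridge Philos. Soc.* 129, 2000.

[17] D. Bucur, A. Ferrero and F. Gazzola, "On the first eigenvalue of a fourth order Steklov problem," *Calc. Var. Partial Differential Equations* 35, 2009.

[18] H. Hedenmalm and S. Shimorin, "Weighted Bergman spaces and the integral means spectrum of conformal mappings," *Duke Math. J.* 127, 2005.

[19] I. Kayumov, "Lower estimate for the integral means spectrum for $p=-1$," *Proc. Amer. Math. Soc.* 130, 2002.

[20] I. Binder, O. Ivrii, I. Prause and S. Smirnov, "Brennan's conjecture and the universal integral means spectrum," arXiv:2610.23853.

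[21] J. Prüss, "On the spectrum of $C_0$-semigroups," *Trans. Amer. Math. Soc.* 284, 1984.
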